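# A Critical Smoothness for the Bias of Nearest Neighbor Estimates of Entropy of Circular Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the simulations of Misra, Singh and Hnizdo, nearest neighbor (NN) entropy estimates based on a circular distance approached the true entropy from below. We ask what decides the direction of approach, and whether a non-uniform distribution can escape the bias. We consider independent samples from a continuous, strictly positive, non-uniform density on the $m$-dimensional torus. The number $k$ of neighbors is fixed, and the estimator, based on the arc-length or the chordal distance, is normalized to be unbiased for the uniform distribution. Let $s$ be the Sobolev smoothness of the density, capped at one. We find an explicit constant $s_m\in(1/4,1)$, independent of $k$, such that for $s\ne s_m$ and infinitely many sample sizes $n$ the bias has size $n^{-2s/m+o(1)}$ and the sign of $s_m-s$. We then construct densities with $s=s_m$ whose bias decays faster than every power of $n$. Hence, for $m\ge5$, the mean squared error can be $O(1/n)$ at such a density only if its smoothness is exactly $s_m$, and this case does occur.

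**Keywords:** circular random variables; differential entropy; nearest neighbor; bias; Sobolev smoothness; root-$n$ consistency

## 1. Introduction

The entropy of the internal-rotation angles of a molecule is usually estimated from simulated conformations. Such estimates converge slowly, so it matters on which side of the true value they lie. Misra, Singh and Hnizdo [1] adapted the NN estimator of [2,3] to angular data by means of the circular distances

$$
d_1(\theta,\theta')=\Big(\sum_{i=1}^m\big(\pi-|\pi-|\theta_i-\theta_i'||\big)^2\Big)^{1/2},\qquad d_2(\theta,\theta')=\Big(2\sum_{i=1}^m\big[1-\cos(\theta_i-\theta'_i)\big]\Big)^{1/2}
$$

on the torus $\mathbb T^m=[0,2\pi)^m$. In their six-dimensional example, the $d_1$ estimates fell below the true entropy as the sample grew, while the Euclidean-distance estimates stayed above it. They left the description of the bias open.

Let $\Theta_1,\dots,\Theta_n$ be independent with density $f$ and entropy $H(f)=-\int f\ln f$. For $j=1,2$, let $d_j(i,k,n)$ be the $d_j$-distance from $\Theta_i$ to its $k$th nearest neighbor. Let $v_j(r)$ be the fraction of the torus covered by a $d_j$-ball of radius $r$. We study

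$$
\hat H^{(j)}_{k,n}=\frac1n\sum_{i=1}^n\ln\big[(2\pi)^mv_j(d_j(i,k,n))\big]+\psi(n)-\psi(k),\qquad b_n=E\hat H^{(j)}_{k,n}-H(f),\tag{1}
$$

where $\psi$ is the digamma function. The estimators of [1] have $\ln n$ in place of $\psi(n)$, which adds a known constant of order $1/n$. With the choice (1), $b_n=0$ for the uniform distribution.

Consistency of NN estimators is well understood [4,5]. Upper bounds on the absolute bias under Hölder conditions are given by Singh and Póczos [6] and Delattre and Fournier [7]. On the torus, Jiao, Gao and Han [8] bound the root mean squared error by $C(n^{-s/(s+m)}\ln n+n^{-1/2})$ over Hölder balls of order $s\le2$. None of these bounds determines a sign.

The closest results concern densities on $\mathbb R^m$ of smoothness greater than two. For these, Delattre and Fournier [7] and Berrett, Samworth and Yuan [9] expand the bias in powers of $n^{-2/m}$. The leading term obstructs root-$n$ consistency when $m\geq5$, and both papers remove it by combining several estimators. Zhao and Lai [10] discuss a cancellation of positive and negative contributions at moderate sample sizes.

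We ask two questions about the unmodified estimator. Is the undershoot seen in [1] the rule on the torus? Is the uniform distribution the only one whose bias is smaller than the $n^{-2/m}$ of smooth densities? Both answers are negative, and both involve the same constant. Define the smoothness of $f$ through its Fourier coefficients by

$$
s(f)=\sup\Big\{s\in[0,1]:\ \sum_{\xi\in\mathbb Z^m\setminus\{0\}}|\xi|^{2s}|\hat f(\xi)|^2<\infty\Big\}.
$$

Let $s_m$ be the root in $(0,1)$ of $F(s)=2$, where

$$
F(s)=\Big(1+\frac{2s}m\Big)\,4^s\,\frac{\Gamma(\frac{m+1}2+s)\,\Gamma(m+1)}{\Gamma(\frac{m+1}2)\,\Gamma(m+1+s)}.\tag{2}
$$

In Section 2 we treat continuous, positive, non-uniform $f$ with $s(f)\neq s_m$. We prove that the bias has size $n^{-2s(f)/m+o(1)}$ and the sign of $s_m-s(f)$ for infinitely many $n$. In Section 3 we construct non-uniform densities of smoothness $s_m$ whose bias is smaller than every power of $1/n$. Section 4 gives values of $s_m$ and consequences for the Euclidean-distance estimator. One calculation is deferred to the Appendix. To our knowledge, neither the critical smoothness nor the cancellation has been noticed before.

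Throughout, $m$, $k$ and $j$ are fixed, and $f$ is continuous and strictly positive on the torus. We regard $f$ as a periodic function on $\mathbb R^m$. We write $g=(2\pi)^mf$ for the density relative to the uniform probability measure $\nu$. The constants $C,c>0$ may change from line to line.

## 2. The Sign of the Bias Away from the Critical Smoothness

Let $U,U'$ be independent and uniform on the unit ball of $\mathbb R^m$. Write $U_1$ for the first coordinate of $U$, and put $Y_1=|U|^m$ and $Y_2=|U-U'|^m$.

**Lemma 2.1.** *The variables $Y_1,Y_2$ take values in $(0,2^m)$ and have densities at most one. For $\operatorname{Re}s\ge0$,*

$$
F(s)=(1+2s/m)^2\,E|U-U'|^{2s}.
$$

*The function $F$ is strictly increasing on $[0,1]$ and equals $2$ at a unique point $s_m\in(1/4,1)$. Moreover, $s_m<1/2$ for $m\le2$ and $s_m>1/2$ for $m\ge3$.*

**Proof.** The variable $Y_1$ is uniform on $(0,1)$. Two unit balls with centers $\rho$ apart share the fraction $\Pr(2|U_1|>\rho)$ of their volume. So $Y_2$ has density $\Pr(2|U_1|>y^{1/m})$, and

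$$
(1+2s/m)\,E|U-U'|^{2s}=E(2|U_1|)^{m+2s}.\tag{3}
$$

The right side is one at $s=0$, and $U_1^2$ has the beta distribution with parameters $\frac12,\frac{m+1}2$. This gives (2).

Since $\psi(x)<\ln x<\psi(x+\frac12)$, we have

$$
(\ln F)'(s)>\ln4+\ln(m/2+s)-\ln(m+1+s)\ge0.
$$

Also $F(0)=1$ and $F(1)=2+4/m$, so the root exists and is unique.

The right side of (3) is log-convex in $s$ and equals $2$ at $s=1$. Hence $F(s)\le(1+2s/m)2^s$ on $[0,1]$. This shows that $F(1/4)<2$ for all $m$, and that $F(1/2)<2$ for $m\ge3$. For $m=1$ and $m=2$, $F(1/2)$ equals $8/3$ and $32/(5\pi)$, both greater than $2$. ∎

Let $V_m$ be the volume of the unit ball, and put $c_m=V_m/(2\pi)^m$ and $r_v=(v/c_m)^{1/m}$. Write $\delta_zg(\theta)=g(\theta+z)-g(\theta)$. We measure the roughness of $g$ by

$$
e(\theta,v)=\frac1{g(\theta)}\operatorname*{avg}_{|z|=r_v}\big(\delta_zg(\theta)\big)^2,\qquad D(v)=\int e(\theta,v)\,d\nu(\theta),\qquad v>0.
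$$

Both functions are bounded. Suppose that $f$ is not uniform. By Parseval's identity, $D(v)\ge cv^{2/m}$ for small $v$. For $0<\mu<2/m$, the same identity shows that $\int_0^\infty v^{-\mu}D(v)\,dv/v$ is comparable to $\sum|\xi|^{m\mu}|\hat f(\xi)|^2$. Consequently,

$$
\int_0^1v^{-\mu}D(v)\frac{dv}v\quad\text{is finite for }\mu<\frac{2s(f)}m\text{ and infinite for }\mu>\frac{2s(f)}m.\tag{4}
$$

Put $q(x)=x^ke^{-x}/\Gamma(k)$, $\tilde q(x)=q(x)-xq'(x)$ and $\varphi_c(x)=\sqrt x\,e^{-cx}$. Define

$$
\kappa(x)=\tfrac12Eq(x/Y_1)-\tfrac14E\tilde q(x/Y_2).
$$

By Lemma 2.1, $E\varphi_c(x/Y_i)\le C\varphi_{c/2^m}(x)$. In particular, $|\kappa|\le C\varphi_c$ for small $c$. Integration by parts and Lemma 2.1 give, for $\lambda\ge0$,

$$
\hat\kappa(\lambda):=\int_0^\infty\kappa(x)x^\lambda\frac{dx}x=\frac{\Gamma(k+\lambda)}{\Gamma(k)}\Big(\frac{EY_1^\lambda}2-\frac{1+\lambda}4EY_2^\lambda\Big)=\frac{\Gamma(k+\lambda)}{\Gamma(k)}\,\frac{2-F(m\lambda/2)}{4(1+\lambda)}.\tag{5}
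$$

The next lemma requires no smoothness beyond continuity.

**Lemma 2.2.** *Let $f$ be non-uniform. There is $c>0$ such that, as $\tau\to\infty$ and with $n=\lceil\tau\rceil$,*

$$
b_n=\int_0^\infty\!\!\int\kappa\big(\tau vg(\theta)\big)\,e(\theta,v)\,d\nu\,\frac{dv}v+o(R(\tau)),\qquad R(\tau)=\int_0^\infty\varphi_c(\tau v)D(v)\frac{dv}v.\tag{6}
$$

*The double integral, with $|\kappa|$ in place of $\kappa$, is at most $CR(\tau)$ for every $\tau>0$.*

**Proof.** The last assertion follows from the bound on $\kappa$. Also $R(\tau)\ge c\tau^{-2/m}$ for large $\tau$, so errors of order $o(n^{-2/m})$ may be discarded.

Let $M_vg(\theta)$ be the average of $g$ over the $d_j$-ball with center $\theta$ and $\nu$-measure $v$. Let $T$ have the beta distribution with parameters $k,n-k$, and put $Q_n(t)=\Pr(T>t)$. Given $\Theta_1=\theta$, the variable $v_j(d_j(1,k,n))$ exceeds $v\in(0,1)$ with probability $Q_n(vM_vg(\theta))$. Since $E\ln T=\psi(k)-\psi(n)$, the bias is the difference between the mean logarithms of this variable and of $T/g(\Theta_1)$. Comparing their survival functions gives

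$$
b_n=\int_0^{v_0}\!\!\int g\,\big[Q_n(vM_vg)-Q_n(vg)\big]\,d\nu\,\frac{dv}v+O(e^{-cn}).\tag{7}
$$

Here $v_0>0$ is fixed and small, with $r_{v_0}<1$ and $v_0\max g\le\frac12$.

Put

$$
q_n(t)=-tQ_n'(t)=\frac{\Gamma(n)}{\Gamma(k)\Gamma(n-k)}\,t^k(1-t)^{n-k-1}.
$$

Uniformly in $0<t\le\frac12$, and for $i=0,1,2$,

$$
(t\partial_t)^iq_n(t)=O(\varphi_{1/2}(\tau t)),\qquad(t\partial_t)^i\big[q_n(t)-q(\tau t)\big]=o(1)\,\varphi_{1/2}(\tau t).\tag{8}
$$

Indeed, with $x=\tau t$, all these derivatives are bounded by $Cx^k(1+x)^2e^{-x}$. After division by $x^k$, the differences tend to zero locally uniformly in $x\geq 0$.

Let $\omega$ be the modulus of continuity of $g$. A $d_2$-ball of small radius $\rho$ lies between the Euclidean balls of radii $\rho$ and $\rho(1+C\rho^2)$. So the $d_1$-ball and the $d_2$-ball of measure $v$ differ by a set of measure $O(v^{1+2/m})$. Their averages therefore satisfy

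$$
|M^{(1)}_vg-M^{(2)}_vg|\le Cv^{2/m}\omega(Cr_v).\tag{9}
$$

By (7) and (8), the two biases differ by $o(n^{-2/m})$, and we may assume that $j=1$.

Fix $v\le v_0$, and put $Z=r_vU$, $Z'=r_vU'$, $G(y)=Q_n(vy)$ and $\Phi(y)=yG'(y)$. Then $M_vg-g=E\delta_Zg$. By (8), the first three derivatives of $G$ are $O(\varphi_{c_1}(\tau v))$ on the range of $g$, for some $c_1>0$. Expand $G(M_vg)$ about $g$ to second order. The linear term is in fact quadratic in the increments, because $Z$ is symmetric and $\nu$ is translation invariant:

$$
\int\Phi(g)\,E\delta_Zg\,d\nu=-\frac12E\int\delta_Z[\Phi(g)]\,\delta_Zg\,d\nu .
$$

Up to the error displayed below, we may replace $\delta_Z[\Phi(g)]$ by $\Phi'(g)\delta_Zg$. By (8), with $x=\tau vg$, we may also replace $g\Phi'(g)$ by $-xq'(x)$ and $g^2G''(g)$ by $\tilde q(x)$. The inner integral in (7) becomes

$$
\frac12\int\Big[\tilde q(x)\,(E\delta_Zg)^2+xq'(x)\,E(\delta_Zg)^2\Big]\frac{d\nu}g .
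$$

Now use

$$
(E\delta_Zg)^2=E(\delta_Zg)^2-\tfrac12E\big(g(\theta+Z)-g(\theta+Z')\big)^2,
$$

and translate $\theta$ by $-Z'$ in the last term. The translation changes the coefficient $\tilde q(x)/g$ by $O(\omega(r_v)\varphi_{c_1}(\tau v))$. Since $Z$ and $Z-Z'$ are isotropic, we obtain

$$
\int\Big[\tfrac12q(x)\,Ee(\theta,vY_1)-\tfrac14\tilde q(x)\,Ee(\theta,vY_2)\Big]d\nu .
$$

The accumulated error is at most

$$
C\big(\epsilon_\tau+\omega(r_v)\big)\,\varphi_{c_1}(\tau v)\,E\big[D(vY_1)+D(vY_2)\big],
$$

where $\epsilon_\tau\to0$ does not depend on $v$.

We have $\sup_v(\epsilon_\tau+\omega(r_v))e^{-c_1\tau v/2}\to0$. Integrating the error against $dv/v$ and taking $vY_i$ as the new variable therefore gives $o(R(\tau))$. In the main term, we extend the integral to $v=\infty$ at a cost $O(e^{-cn})$ and make the same substitution. This gives (6). ∎

We can now identify the sign. Part (i) below is an upper bound of the kind known for Hölder classes [6,7], and part (ii) is the main assertion. Its proof uses a weight with a single peak, a device familiar from the theory of regular variation [11].

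**Theorem 2.1.** *Let $f$ be continuous, strictly positive and non-uniform on $\mathbb T^m$. Let $s=s(f)$ and $\epsilon>0$. For each fixed $k$ and either circular distance:*

*(i) $b_n=O(n^{-2s/m+\epsilon})$.*

*(ii) If $s<s_m$, then $b_n>n^{-2s/m-\epsilon}$ for infinitely many $n$. If $s>s_m$, then $b_n<-n^{-2s/m-\epsilon}$ for infinitely many $n$.*

**Proof.** Put $\lambda=2s/m$. The function $R$ is bounded, which proves (i) for $\lambda=0$. For $0<\mu<\lambda$, we have $\varphi_c(x)\le Cx^{-\mu}$. Then (4) gives $R(\tau)=O(\tau^{-\mu})$, and (i) follows from Lemma 2.2.

For (ii), let $\sigma$ be the sign of $s_m-s$. By (5), $\sigma\hat\kappa(\lambda)>0$. For $0<\epsilon<1/4$ and $N\ge1$, define

$$
W_N(\tau)=\tau^\lambda\min(\tau^\epsilon,\,N^{2\epsilon}\tau^{-\epsilon}),\qquad J_N=\int_0^\infty\!\!\int W_N\Big(\frac1{vg}\Big)\,e(\theta,v)\,d\nu\,\frac{dv}v.
$$

By (4) and the boundedness of $D$, each $J_N$ is finite. By (4) and monotone convergence, $J_N\to\infty$.

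The ratio $W_N(xy)/W_N(y)$ always lies between $x^{\lambda-\epsilon}$ and $x^{\lambda+\epsilon}$. Hence, uniformly in $t>0$ and $N$,

$$
\int_0^\infty W_N(\tau)\kappa(\tau t)\frac{d\tau}\tau=W_N(1/t)\big(\hat\kappa(\lambda)+O(\epsilon)\big),\qquad\int_0^\infty W_N(\tau)R(\tau)\frac{d\tau}\tau\le CJ_N .
$$

Take $\epsilon$ small, and then $\tau_0$ large. Multiply (6) by $\sigma W_N(\tau)/\tau$ and integrate over $\tau\ge\tau_0$. Adding the range $\tau<\tau_0$ to the main term costs $O(1)$ uniformly in $N$, because $R$ is bounded and $W_N(\tau)\le\tau^{\lambda+\epsilon}$. Thus

$$
\int_{\tau_0}^\infty W_N(\tau)\,\sigma b_{\lceil\tau\rceil}\frac{d\tau}\tau\ \ge\ \tfrac12|\hat\kappa(\lambda)|\,J_N-O(1)\longrightarrow\infty\qquad(N\to\infty).
$$

If $\sigma b_n\le n^{-\lambda-2\epsilon}$ held for all large $n$, the left side would be bounded above uniformly in $N$. Since $\epsilon$ can be arbitrarily small, (ii) follows. ∎

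**Remark 2.1.** Suppose in addition that $f$ has a square integrable weak gradient. Then $v^{-2/m}e(\cdot,v)$ is bounded in $L^1(\nu)$, and it converges there to $c_m^{-2/m}|\nabla g|^2/(mg)$ as $v\to0$. By (5), (6) and dominated convergence,

$$
\lim_{n\to\infty}n^{2/m}b_n=-\frac{\Gamma(k+2/m)}{\Gamma(k)\,m(m+2)\,V_m^{2/m}}\int\frac{|\nabla f|^2}{f^{1+2/m}}\,d\theta<0.
$$

After an integration by parts, this is the coefficient obtained for smoother densities on $\mathbb R^m$ in [9, Section 3.1]; see also [7, Remark 5]. It agrees with the undershoot observed in [1].

## 3. Cancellation of the Bias at the Critical Smoothness

Theorem 2.1 gives no lower bound when $s(f)=s_m$. We show that there the bias can vanish to all orders. The densities we use are chirps, in the terminology of [12].

Fix $s\in(1/4,1)$, and put $p=2s$ and $\alpha=p-\frac12\in(0,\frac32)$. Call $a\in C^2(0,\infty)$ an *amplitude with constant $C_0$* if

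$$
a=0\ \text{on }[1,\infty),\qquad|a|\le\tfrac12,\qquad|a^{(i)}(x)|\le C_0x^{\alpha-i}\quad(i=0,1,2).
$$

Representing $\theta_1$ in $(-\pi,\pi]$, define

$$
g(\theta)=1+w(\theta_1),\qquad w(x)=a(|x|)\sin(1/x),\qquad w(0)=0.\tag{10}
$$

Since $w$ is odd, $g$ is a continuous density with $\frac12\le g\le\frac32$.

For $0<t<1$, let $v(t,\theta)$ be the solution of $vM_vg(\theta)=t$. Given $\Theta_1=\theta$, the variable $v_j(d_j(1,k,n))$ is distributed as $v(T,\theta)$. Hence

$$
b_n=\int_0^1\Lambda(t)\,q_n(t)\frac{dt}t,\qquad\Lambda(t)=\int g(\theta)\ln\frac{g(\theta)\,v(t,\theta)}t\,d\nu.\tag{11}
$$

The function $\Lambda$ does not depend on $k$ or $n$, and $|\Lambda|\le\ln3$. Put

$$
\Omega(y)=E\cos(yU_1),\qquad S(y)=\tfrac12(1-\Omega(y))^2+\tfrac1m\,y\,\Omega(y)\Omega'(y).
$$

In polar coordinates one finds $y\Omega'(y)=m[E\cos(yU_1/|U|)-\Omega(y)]$. It follows that $|S(y)|\le C\min(1,y^2)$.

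**Lemma 3.1.** *There is $\delta_0\in(0,2-p)$, depending only on $p$, such that for either circular distance*

$$
\Lambda(c_mr^m)=\frac1{2\pi}\int_0^\infty a(x)^2S(r/x^2)\,dx+O(r^{p+\delta_0})\qquad(r\to0),
$$

*uniformly over all amplitudes with constant $C_0$.*

The proof is given in the Appendix.

**Lemma 3.2.** *For $0<\operatorname{Re}z<2$,*

$$
\hat S(z):=\int_0^\infty S(y)y^{-z}\frac{dy}y=\frac{\pi\,E|U_1|^z}{4\,\Gamma(1+z)\sin(\pi z/2)}\,\big(2-F(z/2)\big).\tag{12}
$$

*For all but countably many $x\in(0,2)$, there is $c>0$ such that $|\hat S(x+i\tau)|\ge c(1+|\tau|)^{-m-3}$ for all real $\tau$.*

**Proof.** Write

$$
S=(1-\Omega)-\tfrac12(1-\Omega^2)-\tfrac1{2m}\,y\,(1-\Omega^2)',
$$

and note that $\Omega(y)^2=E\cos(y(U_1-U_1'))$. Integrate the last term by parts and use

$$
\int_0^\infty(1-\cos y)y^{-1-z}dy=\frac\pi{2\,\Gamma(1+z)\sin(\pi z/2)}.
$$

Then $\hat S(z)$ is this quantity times $E|U_1|^z-\frac12(1+z/m)E|U_1-U_1'|^z$. By isotropy,

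$$
E|U_1-U'_1|^z=(1+z/m)\,E|U_1|^z\,E|U-U'|^z,
$$

and (12) follows from Lemma 2.1.

The analytic function $\hat S$ has at most countably many zeros, so we may choose a line $\operatorname{Re}z=x$ that avoids them. The moment $E|U_1|^z$ is a constant multiple of $\Gamma(\frac{1+z}2)/\Gamma(\frac{m+2+z}2)$. By Stirling's formula, the fraction in (12) has modulus of order $|\tau|^{-x-1-m/2}$ as $|\tau|\to\infty$. By (2), $|F(z/2)|$ tends to $0$ if $m\ge2$, and to $2^{1+x}>2$ if $m=1$. The lower bound follows. ∎

From now on, $\chi$ is a fixed smooth function with $0\le\chi\le1$, equal to $1$ on $(0,\frac12]$ and to $0$ on $[1,\infty)$.

**Remark 3.1.** (i) Take $a(x)=\frac14x^\alpha\chi(x)$ with $s\ne s_m$. Lemma 3.1 gives

$$
\Lambda(c_mr^m)=\frac{\hat S(p)}{64\pi}\,r^p+O(r^{p+\delta_0}).
$$

By (11) and (12), $n^{2s/m}b_n$ converges to a nonzero limit with the sign of $s_m-s$.

This density has $s(f)=s$. Indeed, splitting the integral at $|x|=|z|^{1/2}$ gives $\int(\delta_zw)^2dx=O(|z|^p)$, so $s(f)\ge s$. Theorem 2.1(i) gives the reverse inequality.

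(ii) In Theorem 2.1(ii), "infinitely many" cannot be replaced by "all large". Choose $\tau>0$ with $\hat S(2s_m+i\tau)\ne0$, and multiply the preceding $a(x)^2$ by $1+\frac12\cos(2\tau\ln x)$. Then $\hat S(p)$ is replaced by $\hat S(p)+\frac12\operatorname{Re}[\hat S(p+i\tau)r^{i\tau}]$. Averaging in (11) multiplies the two terms by factors whose moduli are proportional to $\Gamma(k+p/m)$ and $|\Gamma(k+(p+i\tau)/m)|$. For $s\neq s_m$ close to $s_m$, the oscillating term dominates, and $b_n$ changes sign infinitely often.

At $s=s_m$ the leading term disappears. We remove the remaining terms by adjusting the amplitude. This amounts to a deconvolution, which loses derivatives. As in the Nash–Moser method [13], we smooth before inverting. The part lost in smoothing oscillates so rapidly that the average (11) almost annihilates it.

**Theorem 3.1.** *For every $m\ge1$ and either circular distance, there is a continuous, non-uniform density $f$ on $\mathbb T^m$, with $\frac12\le(2\pi)^mf\le\frac32$, that has the following property. For every fixed $k$ there are $C,c>0$ such that*

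$$
|b_n|\le C\exp\{-c(\ln n)^{7/6}\}\qquad(n>k).
$$

*This density has $s(f)=s_m$.*

**Proof.** Take $p=2s_m$, which is permitted because $s_m>1/4$. Choose $0<\gamma<\delta<\delta_0$ so that the lower bound in Lemma 3.2 holds at $x=p+\gamma$. Let $\|\cdot\|_*$ denote the norm of the Sobolev space $W^{m+6,2}(\mathbb R)$.

*Step 1: linearization.* Let $\eta\in C^2(\mathbb R)$ be real and satisfy

$$
|\eta^{(i)}(u)|\le\tfrac12e^{-\gamma u}\qquad(u\in\mathbb R,\ i=0,1,2).\tag{13}
$$

For $0<x\le1$ put

$$
a(x)=\tfrac14x^\alpha\chi(x)\sqrt{1+\eta(-2\ln x)},
$$

and put $a=0$ elsewhere. These are amplitudes with a common constant $C_0$. For the density (10), define

$$
\beta_\eta(u)=e^{pu}\Lambda(c_me^{-mu}),\qquad L(u)=\frac{e^{pu}S(e^{-u})}{64\pi}.
$$

The substitution $x=e^{-y/2}$ in Lemma 3.1 gives

$$
\beta_\eta(u)=\int L(u-y)\,\chi(e^{-y/2})^2\,(1+\eta(y))\,dy+O(e^{-\delta_0u}).
$$

Since $|L(u)|\le Ce^{-(2-p)u}$ and $\gamma<2-p$, deleting the factor $\chi^2$ costs $O(e^{-(2-p)u})$. By the choice of $p$, we have $\int L=\hat S(p)/(64\pi)=0$. So there are constants $C_1,u_1$, independent of $\eta$, such that

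$$
|\beta_\eta(u)-(L*\eta)(u)|\le C_1e^{-\delta_0u}\qquad(u\ge u_1).\tag{14}
$$

*Step 2: inversion.* The integrable function $e^{\gamma u}L(u)$ has Fourier transform $\hat S(p+\gamma-i\tau)/(64\pi)$. Given a real function $\zeta$ with $\|e^{\gamma u}\zeta\|_*<\infty$, divide the Fourier transform of $e^{\gamma u}\zeta$ by this function. By Lemma 3.2, the quotient is the transform of a real function in $W^{3,2}(\mathbb R)$, which we write as $e^{\gamma u}\mathcal I\zeta$. The map $\mathcal I$ is linear, and the Sobolev inequality gives

$$
L*\mathcal I\zeta=\zeta,\qquad\max_{i\le2}\,\sup_u\,e^{\gamma u}|(\mathcal I\zeta)^{(i)}(u)|\le C_2\|e^{\gamma u}\zeta\|_*.\tag{15}
$$

*Step 3: smoothing.* For a large integer $N$, let

$$
\mathcal K=\{h\in L^2(\mathbb R):\ h=0\text{ on }(-\infty,N),\ \ |h(u)|\le e^{-\delta u}\text{ a.e.}\}.
$$

This set is convex and weakly compact. For integers $l\ge N$, put

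$$
h_l=h\mathbf 1_{[l,l+1)},\qquad\epsilon_l=e^{-\sqrt l},\qquad K_l=\lceil l^{2/3}\rceil.
$$

Take $N$ so large that $K_l\epsilon_l\le1$ for $l\ge N$. Fix a smooth, even probability density supported in $[-1,1]$, and let $P_l$ be convolution with its rescaling to $[-\epsilon_l,\epsilon_l]$. Define

$$
\Pi h=\sum_{l\ge N}\big[I-(I-P_l)^{K_l}\big]h_l.
$$

The $l$th term equals $P_l\sum_{i<K_l}(I-P_l)^ih_l$ and is supported in $[l-1,l+2]$. Hence

$$
\|e^{\gamma u}\Pi h\|_*\le C\sum_{l\ge N}2^{K_l}\epsilon_l^{-m-6}e^{-(\delta-\gamma)l}\le\frac1{2C_2}\tag{16}
$$

for all $h\in\mathcal K$, once $N$ is large. Each term is a compact operator applied to $h$, and the series converges uniformly on $\mathcal K$. So weak convergence in $\mathcal K$ implies convergence of $e^{\gamma u}\Pi h$ in the norm $\|\cdot\|_*$.

*Step 4: a fixed point.* For $h\in\mathcal K$, put $\eta=-\mathcal I\Pi h$. It satisfies (13), by (15) and (16). Define

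$$
\mathcal Th=(\beta_\eta+\Pi h)\mathbf 1_{[N,\infty)}=(\beta_\eta-L*\eta)\mathbf 1_{[N,\infty)}.
$$

By (14), $\mathcal T$ maps $\mathcal K$ into itself if $N\ge u_1$ and $C_1e^{-(\delta_0-\delta)N}\le1$. We fix $N$ accordingly.

Suppose that a sequence in $\mathcal K$ converges weakly. By Step 3 and (15), the corresponding densities converge uniformly. The functions $v\mapsto vM_vg(\theta)$ have slope at least $\frac12$, so $v(t,\cdot)$ converges uniformly for each $t$. Thus the images under $\mathcal T$ converge pointwise, and by dominated convergence they converge in $L^2$, to the image of the limit.

It follows that $\mathcal T$ is continuous and has relatively compact range. Schauder's fixed point theorem gives $h\in\mathcal K$ with $\mathcal Th=h$. For this $h$,

$$
\beta_\eta=h-\Pi h=\sum_{l\ge N}(I-P_l)^{K_l}h_l\qquad\text{a.e. on }[N,\infty).\tag{17}
$$

The associated density is non-uniform, and it does not depend on $k$.

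*Step 5: the bias.* Put $\varpi_n(u)=me^{-pu}q_n(c_me^{-mu})$. In (11), the range $u<N$ contributes $O(e^{-cn})$. The series in (17) vanishes below $N-1$, and its integral against $\varpi_n$ over $[N-1,N]$ is also $O(e^{-cn})$. Since $P_l$ is symmetric,

$$
b_n=\sum_{l\ge N}\int h_l\,(I-P_l)^{K_l}\varpi_n\,du+O(e^{-cn}).
$$

By the mean value theorem, the $l$th term is at most $\epsilon_l^{K_l}\sup_{[l-1,l+2]}|\varpi_n^{(K_l)}|$ in absolute value.

The function $\varpi_n$ is entire. Let $u$ be a complex number within $1/m$ of $[l-1,l+2]$, and put $t=c_me^{-mu}$. Then $|\arg t|\le1$ and $ce^{-ml}\le|t|\le\frac12$, the last inequality because $N$ is large. Hence $|1-t|^2\le1-|t|/2$, and

$$
|\varpi_n(u)|\le Cn^k\exp(-cne^{-ml}).
$$

Cauchy's estimate now gives

$$
|b_n|\le Cn^k\sum_{l\ge N}(mK_l\epsilon_l)^{K_l}\exp(-cne^{-ml})+Ce^{-cn}.
$$

For large $l$ we have $(mK_l\epsilon_l)^{K_l}\le\exp(-l^{7/6}/2)$. The terms with $l\le(\ln n)/(2m)$ therefore sum to $O(e^{-c\sqrt n})$. The other terms sum to $O(\exp\{-c(\ln n)^{7/6}\})$. The factor $n^k$ is absorbed by decreasing $c$.

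Finally, $s(f)\ne s_m$ would contradict Theorem 2.1(ii). ∎

**Corollary 3.1.** *Let $m\ge5$, and fix $k$ and $j$. If $f$ is continuous, strictly positive and non-uniform, and*

$$
E\big(\hat H^{(j)}_{k,n}-H(f)\big)^2=O(1/n),\tag{18}
$$

*then $s(f)=s_m$. The density of Theorem 3.1 satisfies (18). Both statements also hold with $\ln n$ in place of $\psi(n)$ in (1).*

**Proof.** Since $2s(f)/m\le2/5$, the first statement follows from Theorem 2.1(ii).

For the second, we need only the variance bound $O(1/n)$. We recall the standard argument [4,8]. Put $X_{i,l}=\ln[nv_j(d_j(i,l,n))]$. For $l=k,k+1$, this differs by a bounded amount from the logarithm of $n$ times a beta variable with parameters $l,n-l$. So its second moment is bounded.

Removing $\Theta_n$ from the sample changes $\sum_iX_{i,k}$ by

$$
X_{n,k}+\sum_{i\in A}(X_{i,k}-X_{i,k+1}),
$$

where $A$ indexes the points that have $\Theta_n$ among their $k$ nearest neighbors. The usual covering by cones gives $|A|\le Ck$. For $d_2$ it is applied in $\mathbb R^{2m}$, and for $d_1$ to the periodic copies of the points closest to $\Theta_n$.

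By the Cauchy–Schwarz inequality and exchangeability, the change has a bounded second moment. The Efron–Stein inequality [14] then gives $\operatorname{Var}\sum_iX_{i,k}=O(n)$. The last statement holds because $\ln n-\psi(n)=O(1/n)$. ∎

## 4. Numerical Values and Comparison with the Euclidean-Distance Estimator

Table 1 lists roots of $F(s)=2$. It includes the dimensions $6$ and $7$ of the examples in [1]. Applying Stirling's formula to (2) gives $s_m=1-2/(m\ln2)+O(m^{-2})$.

**Table 1.** The critical smoothness, to three decimals.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $s_m$ | 0.338 | 0.487 | 0.575 | 0.635 | 0.679 | 0.713 | 0.740 |

The Euclidean-distance estimator treats the observations as points of the cube $[0,2\pi)^m$. It replaces the quantity in square brackets in (1) by $V_mR_{i,k,n}^m$, where $R_{i,k,n}$ is the Euclidean distance to the $k$th nearest neighbor. Let $b_n^E$ be its bias. Whether it can be driven to undershoot depends on the position of $s_m$ relative to $1/2$.

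**Corollary 4.1.** *Fix $k$, and consider densities that are continuous and strictly positive on $\mathbb T^m$.*

*(i) If $s(f)>1/2$, then $b_n^E$ is positive and of exact order $n^{-1/m}$ for all large $n$.*

*(ii) If $m\ge3$, then every such density has $b^E_n>0$ for infinitely many $n$.*

*(iii) If $m\le2$, then some such density has $b_n^E<0$ for all large $n$.*

**Proof.** Let $b_n$ refer to $d_1$. Formula (7) holds for $b_n^E$ if $vM_vg$ is replaced by the probability of the part of the Euclidean ball that lies inside the cube. Both probabilities are of order $v$.

The difference of the two integrands is nonnegative and at most $C\varphi_c(nv)$. It vanishes unless $\theta$ is within $r_v$ of the boundary of the cube. It is bounded below by a positive constant when $1/n\le v\le2/n$ and $\theta$ is within $r_v/2$ of the boundary. Therefore, for large $n$,

$$
cn^{-1/m}\le b_n^E-b_n\le Cn^{-1/m}.
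$$

Part (i) now follows from Theorem 2.1(i), or from $b_n=0$ in the uniform case. If $m\ge3$ and $s(f)\le1/2$, then $s(f)<s_m$ by Lemma 2.1, so Theorem 2.1(ii) applies. Together with (i), this proves (ii). For (iii), take the density of Remark 3.1(i) with $s_m<s<1/2$. ∎

For a smooth non-uniform density such as the one simulated in [1], the two estimators thus have biases of opposite signs for large $n$, of orders $n^{-1/m}$ and $n^{-2/m}$. The near equality of their absolute biases reported there cannot persist.

Our results are asymptotic and concern a fixed density. They do not cover densities with zeros or jumps. The cancellation in Theorem 3.1 depends on the chosen amplitude, and we do not claim it for every density of smoothness $s_m$.

## Appendix

This appendix proves Lemma 3.1. All constants depend only on $m$, $p$ and $C_0$. Put

$$
\epsilon=\alpha/50<0.03,\qquad\delta_0=\epsilon\min(1,\,4-2p),
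$$

and note that $2\alpha+1=2p\in(1,4)$.

The function $v\mapsto vM_vg$ has slope at least $\frac12$. By (9), a change from $d_2$ to $d_1$ therefore changes $v(t,\theta)$ by $O(t^{1+2/m})$, and changes $\Lambda(c_mr^m)$ by $O(r^2)$. So we may take $j=1$.

For a bounded function $h$ of one variable, write $h_\rho(x)=Eh(x+\rho U_1)$. Let $\rho=\rho(x)$ be the radius of the ball that has probability $c_mr^m$ and is centered at a point with first coordinate $x$. Then

$$
(\rho/r)^m(1+w_\rho(x))=1,\qquad\rho\le2r,\qquad\rho/r-1=-w_\rho/m+O(w_\rho^2).\tag{19}
$$

Comparing averages over two concentric balls gives

$$
|h_r(x)-h_\rho(x)|\le C\,|\rho/r-1|\sup_{|z|\le2r}|h(x+z)|.\tag{20}
$$

Both $w$ and $w_r$ integrate to zero over a period. Hence

$$
\Lambda(c_mr^m)=\frac1{2\pi}\int_{-\pi}^\pi(I_1+I_2)\,dx,
$$

where $I_2=w_r-w_\rho$ and

$$
I_1=(1+w)\ln\frac{1+w}{1+w_\rho}-(w-w_\rho)=\tfrac12(w-w_\rho)^2\big(1+O(|w|+|w_\rho|)\big).
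$$

We divide the range of integration into three parts.

*The range $|x|\le r^{1/2+\epsilon}$.* Within $2r$ of $x$ we have $|w|\le Cr^{\alpha(1/2+\epsilon)}$. By (19) and (20), $I_1$ and $I_2$ are both $O(r^{2\alpha(1/2+\epsilon)})$. The contribution of this range is $O(r^{p+2p\epsilon})$.

*The range $|x|\ge r^{1/2-\epsilon}$.* Within $2r$ of $x$ we have $|w|\le C|x|^\alpha$ and $|w''|\le C|x|^{\alpha-4}$. Since $EU_1=0$, for $0\le\rho'\le2r$,

$$
|w-w_{\rho'}|\le Cr^2|x|^{\alpha-4},\qquad|\partial_{\rho'}w_{\rho'}|\le Cr|x|^{\alpha-4}.
$$

Also $|\rho-r|\le Cr|x|^\alpha$ and $r\le x^2$. So $I_1$ and $I_2$ are both $O(r^2|x|^{2\alpha-4})$. The contribution of this range is $O(r^{p+(4-2p)\epsilon})$.

*The range $r^{1/2+\epsilon}<|x|<r^{1/2-\epsilon}$.* Put $y=r/x^2\le r^{-2\epsilon}$. By the choice of $\epsilon$, each of $|x|^\alpha$, $r/|x|$ and $r^2/|x|^3$ is at most $r^{9\epsilon}$. Therefore, for $|z|\le2r$,

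$$
w(x+z)=a(|x|)\sin(1/x-z/x^2)+O(|x|^\alpha r^{9\epsilon}).\tag{21}
$$

The first term on the right has average $w(x)\Omega(y\rho/r)$ over the ball of radius $\rho$. The function $\Omega$ and its first two derivatives are bounded by one, and $\rho/r-1=O(|x|^\alpha)$. With (19), this gives

$$
w_\rho=w\,\Omega(y)+O\big((1+y)|x|^\alpha r^{9\epsilon}\big),\qquad\frac\rho r-1=-\frac{w\,\Omega(y)}m+O\big((1+y)|x|^\alpha r^{9\epsilon}\big).
$$

Consequently,

$$
I_1=\tfrac12w^2(1-\Omega(y))^2+O\big((1+y)|x|^{2\alpha}r^{9\epsilon}\big).
$$

For $I_2$, we apply (20) to the remainder in (21) and Taylor's formula to $\Omega$:

$$
I_2=w\big[\Omega(y)-\Omega(y\rho/r)\big]+O(|x|^{2\alpha}r^{9\epsilon})=\tfrac1mw^2y\,\Omega(y)\Omega'(y)+O\big((1+y)^2|x|^{2\alpha}r^{9\epsilon}\big).
$$

Thus $I_1+I_2=w^2S(y)+O(|x|^{2\alpha}r^{5\epsilon})$. The error integrates to $O(r^{p+5\epsilon-2p\epsilon})=O(r^{p+\epsilon})$.

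Next write

$$
w^2=\tfrac12a^2\big(1-\cos(2/x)\big),\qquad\cos(2/x)=-\tfrac12x^2\frac d{dx}\sin(2/x).
$$

We have $|S(y)|+y|S'(y)|\le C(1+y)^2$. One integration by parts therefore bounds the term containing the cosine by

$$
Cr^{-4\epsilon}r^{(1/2-\epsilon)(2p+1)}\le Cr^{p+\epsilon}.
$$

The two signs of $x$ contribute equally. So the third range contributes

$$
\frac1{2\pi}\int_{r^{1/2+\epsilon}}^{r^{1/2-\epsilon}}a(x)^2S(r/x^2)\,dx+O(r^{p+\epsilon})
$$

to $\Lambda(c_mr^m)$.

Finally, $a(x)^2|S(r/x^2)|\le C\min(x^{2\alpha},r^2x^{2\alpha-4})$. Extending the last integral to $(0,\infty)$ thus produces errors of the same orders as the first two ranges. All errors are $O(r^{p+\delta_0})$. ∎
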